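# Gradient Normalization Can Destabilize Model-Free Policy Gradient for Undiscounted LQR with Decaying Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that unit-norm normalization can make model-free policy gradient (PG) drive an optimal linear quadratic regulator (LQR) to instability. Sharma and Sivaranjani (2026) prove stability and convergence of PG with exploration scale $\sigma/(t+1)$, assuming unbiased gradient estimates of norm at most one. They suggest normalization to enforce this bound. We first consider one rollout per update and small step sizes. On the scalar integrator with unit costs and initial state $\pm1$, the normalized method moves from the optimal gain to destabilizing gains with high probability. This holds for every rollout length $H\ge2$ and every $\sigma$ below an absolute constant. With long rollouts, the same failure occurs from gains near the stability boundary on every controllable scalar plant, for every $\sigma$ and every initial distribution. We then treat batches of size $N$, with $\sigma$ polynomially small in $N$ and $H$. Every $N$ fails on the integrator for some bounded initial distribution, and entrywise clipping on $n$ integrators requires $N=\Omega(n)$. Finally, for initial state $\pm1$ and in the limit of small exploration and long rollouts, we find the exact batch size and decay rate at which the stability boundary becomes attracting.

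## 1 Introduction

The linear quadratic regulator (LQR) is a standard test of whether a reinforcement learning method can be trusted with a feedback system. Its cost is nonconvex in the gain, yet exact policy gradient (PG) keeps the gain stabilizing and converges to the optimum (Fazel et al., 2018). Stability is preserved because the cost diverges at the boundary of the stabilizing set. Sampled methods inherit this property when their estimates have small enough bias. Moghaddam et al. (2024) obtain $\tilde O(1/\epsilon)$ sample complexity for discounted LQR with a score-function estimator. Li and Xie (2026) obtain this rate with high probability for undiscounted LQR with a two-point estimator.

Sharma and Sivaranjani (2026) apply REINFORCE (Williams, 1992) to the undiscounted problem. They let the exploration decay along each rollout, which keeps the objective finite and preserves the optimal gain. They prove that all iterates are stabilizing, and that any fixed batch size suffices, provided the gradient estimates are unbiased and have norm at most one. They regard the norm bound as a technical condition, to be enforced by normalizing estimates that exceed it. We ask whether their guarantees extend to the normalized method.

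Normalization is known to introduce bias. Karimireddy et al. (2019) and Chen et al. (2020) give counterexamples for sign descent and clipping. Koloskova et al. (2023) determine the worst-case bias of clipping under a variance bound. These examples use noise distributions designed for the purpose. Closest to our work, Mei et al. (2021) show that normalized stochastic PG can have a mean of the wrong sign in a two-armed softmax bandit. For LQR, existing analyses of REINFORCE concern its variance and the resulting statistical error (Preiss et al., 2019; Tu and Recht, 2019; Han and Yang, 2026). To our knowledge, it was not known whether the bias of normalization can overcome the diverging LQR cost.

We show that it can, using only the Gaussian noise that the algorithm itself injects. The cause is the skewness of the estimator, an effect related to the skewness of autoregressive scores near a unit root (Dickey and Fuller, 1979). All statements about iterates below are for small step sizes. Our contributions are the following.

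- **Loss of stability.** With one rollout per update, the normalized method destabilizes the unit-cost integrator with initial state $\pm1$, starting from its optimal gain. This holds for all $H\ge2$ and all $\sigma$ below an absolute constant. On every controllable scalar plant, for any $\sigma$ and any initial distribution, long rollouts produce the same failure from gains near the boundary.
- **Lower bounds on the batch size.** Suppose $\sigma\le cN^{-2}H^{-7}$. Then every batch size $N$ fails on the integrator for some initial distribution with unit variance and support of size $O(\sqrt N)$. Entrywise clipping on $n$ integrators fails unless $N=\Omega(n)$. On scalar plants with a positive open-loop pole and initial state $\pm1$, the cost error is $\Omega(N^{-2})$. This order is attained for large batches and long rollouts.
- **An exact threshold.** For exploration $\sigma/(t+1)^\alpha$ and initial coordinates $\pm1$, we compute the critical batch size at the boundary, in the limit of small exploration and long rollouts. With one scalar rollout, the boundary repels for $\alpha<\alpha_c\approx0.7047$ and attracts for $\alpha>\alpha_c$.

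These results do not contradict the conditional theorems of Sharma and Sivaranjani. They show that normalization cannot replace the estimator assumption in those theorems.

**Organization.** Section 2 defines the normalized method, and Section 3 computes its mean update. Section 4 establishes the loss of stability, and Section 5 gives the batch-size lower bounds. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_2=(\mathbb E Y^2)^{1/2}$ for a random variable $Y$, and $(x)_+=\max\{x,0\}$. The positive constants $c,C$ may change between occurrences. They, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the plant parameters $(a,q,r)$. Time indices in sums are restricted to $\{0,\dots,H-1\}$.

## 2 Problem Formulation

We consider the scalar system and stage cost
$$
x_{t+1}=ax_t+u_t,\qquad c_t=qx_t^2+ru_t^2,\qquad x_0\sim\mathcal D,\qquad q,r>0. \tag{1}
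$$
Any other nonzero input coefficient reduces to (1) by rescaling the input, the cost and the step size. We call the case $a=q=r=1$ the *integrator*.

A gain $K$ has closed-loop pole $f=a+K$ and is stabilizing when $|f|<1$. For $0<\mathbb E x_0^2<\infty$, its undiscounted cost is
$$
J(K)=P_K\,\mathbb E x_0^2,\qquad P_K=\frac{q+rK^2}{1-f^2},
$$
if it is stabilizing, and $J(K)=\infty$ otherwise. We denote the optimal gain, pole and cost by $K^*$, $f^*$ and $J^*$. For the integrator, $f^*=(3-\sqrt5)/2\approx0.382$.

A rollout of length $H$ applies the inputs
$$
u_t=Kx_t+\sigma_tz_t,\qquad \sigma_t=\frac{\sigma}{(t+1)^\alpha},
$$
where the $z_t$ are independent standard Gaussians, independent of $x_0$. Unless stated otherwise, $\alpha=1$, as in Sharma and Sivaranjani (2026). Their estimator is
$$
G=\sum_t\frac{z_tx_t^\top}{\sigma_t}\,C_t,\qquad C_t=\sum_{i\ge t}c_i. \tag{2}
$$
Let $\widehat g_k$ be the average of (2) over $N$ independent rollouts under $K_k$. The *normalized method* is
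$$
K_{k+1}=K_k-\zeta_k\operatorname{clip}(\widehat g_k),\qquad \operatorname{clip}(g)=\frac{g}{\max\{1,|g|\}}. \tag{3}
$$

We also consider $n$ decoupled copies of (1), with a full $n\times n$ gain and $z_t\sim\mathcal N(0,I)$. In that case, clip acts entrywise. Dividing the result by $n$ gives Frobenius norm at most one and only rescales the step size.

Under their estimator assumption, Sharma and Sivaranjani prove that every iterate is stabilizing. They also prove $\mathbb EJ(K_T)-J^*\le\beta+\epsilon$ at any fixed $N$, where the residual $\beta$ is of order $\sigma^2$. We will show failures that are both likely and persistent, in the following sense.

**Definition 1.** The iterates *settle in* a set $\mathcal A$ if there is $\nu>0$ with the following property. For all nonincreasing step sizes $0<\zeta_k\le\nu$ and every $T\le\infty$, with probability at least
$$
1-\sum_{k<T}e^{-\nu/\zeta_k},
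$$
we have $K_k\in\mathcal A$ for every $k\le T$ such that $\zeta_0+\dots+\zeta_{k-1}\ge1/\nu$.

The constant $\nu$ may depend on all parameters other than the step sizes and $T$. With a small constant step $\zeta$, the iterates enter $\mathcal A$ within about $1/(\nu\zeta)$ updates and remain there for a time exponential in $1/\zeta$. With $\zeta_k=\zeta_0/(k+1)$, they enter $\mathcal A$ and remain there forever, with probability tending to one as $\zeta_0\to0$.

## 3 Mean Update under Normalization

Let $\bar g(f)=\mathbb E\operatorname{clip}(\widehat g)$ at the gain $K=f-a$. For $n$ copies, $\bar g(f)$ denotes the $(1,1)$ entry of this mean at the gain $(f-a)I$. Its sign determines the long-run behavior of the scalar method.

**Lemma 2.** *Let $n=1$ and $f_-\le f_+$. If $\bar g<0$ on $[f_-,f_+]$ and $a+K_0\ge f_-$, then the iterates settle in $\{f>f_+\}$. If $\bar g>0$ on $[f_-,f_+]$ and $a+K_0\le f_+$, then they settle in $\{f<f_-\}$.*

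### 3.1 Expansion for Small Exploration

A two-step rollout shows the mechanism. For the integrator with $x_0=1$, $K=0$ and $H=2$,
$$
G=\frac2\sigma(z_0+z_1)+(2z_0^2+6z_0z_1)+\text{terms of order }\sigma.
$$
The quadratic term has mean $2$, which is the gradient of the two-step cost. After normalization, however, this term matters only where the linear term nearly vanishes. On the line $z_1=-z_0$, it equals $-4z_0^2$, which has the opposite sign.

To treat general rollouts, fix $f\in(0,1]$ and put $w=q+rK^2$. Define
$$
v_t=wf^{2t},\qquad V_t=\sum_{i\ge t}v_i,\qquad e_t=2rKf^{2t}+\frac{2V_{t+1}}f,
$$
with $V_H=0$. Thus $V_t$ is the noise-free cost-to-go of a rollout from $x_0=1$. Further, define
$$
Z=\sum_t(t+1)^{2\alpha}f^{2t}V_t^2,\qquad \omega_t=\frac{(t+1)^{2\alpha}f^{2t}V_t^2}{Z},
$$
$$
\Gamma=\sum_te_t,\qquad
\Lambda_1=\frac1f\sum_t\omega_t\sum_{s<t}V_s,\qquad
\Lambda_2=\sum_t\omega_t\sum_{s\ge t}\frac{e_sV_s}{V_t}.
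$$
Here $\Gamma=dV_0/dK$ is the exact gradient of the noise-free $H$-step cost.

**Theorem 3 (Mean Update).** *Consider $n$ copies of (1), with $x_0$ uniform on $\{\pm1\}^n$. For $\alpha=1$, $f\in(0,1]$ and $0<\sigma\le1$,*
$$
\bar g(f)=\frac\sigma n\sqrt{\frac{2N}{\pi Z}}\;D_{n,N}+O(\sigma^2NH^6),
\qquad
D_{n,N}:=\Gamma-\frac{(n+2)\Lambda_1+\Lambda_2}{N}. \tag{4}
$$
*For any $\alpha\ge0$, the same holds with $H^{2\alpha+7}$ in place of $H^6$.*

The correction in (4) does not vanish relative to $\Gamma$ as $\sigma\to0$. We next compare the two near the stability boundary.

### 3.2 Critical Batch Size and Decay Rate

**Corollary 4 (Boundary Threshold).** *In the setting of Theorem 3, for every $\alpha\ge0$,*
$$
\lim_{f\uparrow1}\lim_{H\to\infty}\frac{D_{n,N}}{\Gamma}=1-\frac{N_c}{N},
\qquad
N_c=\frac{n+2-(n+1)(3/4)^{2\alpha+1}}2.
$$
*Take $f<1$ close enough to one, then $H$ large enough, and then $\sigma$ small enough. Then $\bar g(f)<0$ if $N<N_c$, and $\bar g(f)>0$ if $N>N_c$.*

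For $n=N=1$, the sign changes at
$$
\alpha_c=\frac{\log(3/2)}{2\log(4/3)}\approx0.7047.
$$
In this limit, the boundary repels under constant exploration and attracts under the schedule $\sigma/(t+1)$. For that schedule, $N_c=(37n+101)/128$.

## 4 Loss of Stability

Corollary 4 concerns an iterated limit, so it does not show that the iterates cross the boundary. We now control the sign on an interval that includes $f=1$, uniformly in the rollout length. Define the effective horizon
$$
\tau=\min\{H,\lceil(1-f^2)^{-1}\rceil\},
$$
with $\tau=H$ at $f=1$.

**Lemma 5 (Reversed Sign).** *Let $\alpha=1$, $H\ge2$ and $f\in[1/4,1]$. For the integrator, $D_{1,1}\le-c\tau^2$. For every plant (1), the same bound holds whenever $\tau\ge C$.*

Combining this inequality with a finer version of (4) gives our main result.

**Theorem 6 (Destabilization from the Optimal Gain).** *Consider the integrator with $x_0$ uniform on $\{\pm1\}$ and $N=1$. There is an absolute constant $\bar\sigma>0$ such that, for every $0<\sigma\le\bar\sigma$ and every $H\ge2$,*
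$$
\bar g(f)<0\qquad\text{for all }f\in[1/4,1].
$$
*Consequently, from every $K_0$ with $1+K_0\ge1/4$, including $K_0=K^*$, the iterates settle in $\{f>1\}$, where $J=\infty$.*

The unnormalized mean update points the other way at the boundary. Indeed, $\mathbb EG$ is the derivative in $K$ of $(1+K^2)\sum_t\mathbb Ex_t^2$, which is positive at $f=1$ for every $H\ge2$.

Near the boundary, the failure needs neither small exploration nor a particular plant.

**Theorem 7 (Every Scalar Plant).** *Fix any plant (1), any initial distribution $\mathcal D$ and any $\sigma>0$, and let $N=1$. There are $f_-<1$ and $H_0$ such that $\bar g<0$ on $[f_-,1]$ for every $H\ge H_0$. For these $H$, the iterates settle in $\{f>1\}$ from every $K_0$ with $a+K_0\ge f_-$.*

One could instead normalize each rollout before averaging. The update then remains bounded by one and has the same mean as for $N=1$. For that variant, Theorems 6 and 7 hold for every batch size.

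## 5 Lower Bounds on the Batch Size

We return to normalization of the batch average. Throughout this section, we assume
$$
H\ge2,\qquad 0<\sigma\le cN^{-2}H^{-7}, \tag{5}
$$
for a small enough constant $c$. We have not optimized these exponents.

### 5.1 Stability

**Theorem 8 (No Universal Batch Size).** *There are absolute constants $c_0\in(0,1)$ and $C$ such that the following hold for every $N\ge1$ under (5).*

*(a) Consider the integrator and put $\rho=c_0/N$. Let $x_0=\pm\rho^{-1/2}$ with probability $\rho/2$ each, and $x_0=0$ otherwise. From $K_0=K^*$, the iterates settle in $\{f>1\}$.*

*(b) Consider $n\ge CN$ copies of the integrator, with $x_0$ uniform on $\{\pm1\}^n$, entrywise clipping and a constant step $\zeta$. Start at the optimal gain. For every sufficiently large fixed $\theta$, the probability that $K_{\lfloor\theta/\zeta\rfloor}$ is stabilizing tends to zero as $\zeta\to0$.*

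In part (a), $\mathbb Ex_0^2=1$ for every $N$. Hence no batch size chosen from the plant and the initial second moment alone can guarantee stability for all small $\sigma$.

### 5.2 Accuracy

Larger batches can keep the iterates near the optimum, but they leave an error that persists as $\sigma\to0$.

**Theorem 9 (Error Floor).** *Consider any plant (1) with $a>0$ and $x_0$ uniform on $\{\pm1\}$. Assume (5) and let $K_0=K^*$. Then the iterates settle in*
$$
\{K:J(K)-J^*\ge cN^{-2}\}.
$$
*If also $N\ge C$ and $H\ge C\log N$, they settle in $\{K:cN^{-2}\le J(K)-J^*\le CN^{-2}\}$.*

In this regime, maintaining accuracy $\epsilon$ requires $N=\Omega(\epsilon^{-1/2})$, however small the step size is.

## 6 Conclusion

We showed that unit-norm normalization can reverse the mean update of REINFORCE with decaying exploration, on the whole interval from the optimal gain to the stability boundary. The stability and fixed-batch guarantees available for bounded unbiased estimators therefore do not extend to the normalized method. Our results cover scalar plants and their decoupled copies, and the results for normalized batch averages require small exploration. We leave open the behavior of coupled plants, estimators with baselines, and estimators with randomized rollout lengths.

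## Appendix A. Proofs

**(i) A Gaussian expansion.** We use the following first-order expansion of Edgeworth type. Let $\xi\sim\mathcal N(0,1)$, and let $\Psi$ be a random polynomial of degree at most four whose coefficients are independent of $\xi$. Write $\|\Psi\|_2=\|\Psi(\xi)\|_2$. Then $|\mathbb E\Psi(0)|\lesssim\|\Psi\|_2$ and, for every $\lambda>0$,
$$
\mathbb E\operatorname{clip}\big(\lambda(\xi+\Psi(\xi))\big)
=\sqrt{2/\pi}\;\mathbb E\Psi(0)+O\big(\|\Psi\|_2^2+\|\Psi\|_2/\lambda\big). \tag{6}
$$

Let $M$ be the sum of the absolute values of the coefficients of $\Psi$. Equivalence of norms on quartic polynomials gives $\mathbb EM^2\lesssim\|\Psi\|_2^2$, which proves the first claim. It also proves (6) for $\lambda<1$, because clip is odd and 1-Lipschitz.

Now let $\lambda\ge1$, condition on $\Psi$, and fix $|u|\le1$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, we claim that
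$$
\mathbb E_\xi\operatorname{sign}(\xi+\Psi(\xi)-u)=1-2\Phi(u)+2\varphi(u)\Psi(u)+O(M^2).
$$
This is immediate if $M=0$ or $M\ge1/64$. Otherwise, put $R=(8M)^{-1/3}\ge2$. On $[-R,R]$ we have $|\Psi'|\le4MR^3=1/2$, so $x+\Psi(x)$ is increasing there. Since $|\Psi|\le16M\le1/4$ on $[-2,2]$, it crosses $u$ at a point $u-\Psi(u)+O(M^2)$. Finally, $\mathbb P(|\xi|>R)\le15R^{-6}=O(M^2)$, which proves the claim.

The function $\operatorname{clip}(\lambda x)$ is the average of $\operatorname{sign}(x-u)$ over $u$ uniform on $[-1/\lambda,1/\lambda]$. The term $1-2\Phi(u)$ is odd, and $2\varphi(u)\Psi(u)=\sqrt{2/\pi}\,\Psi(0)+O(M/\lambda)$. Averaging over $u$ and $\Psi$ proves (6). $\square$

**(ii) Proof of Lemma 2.** We prove the first statement, since the second is symmetric. By bounded convergence, $\bar g$ is continuous. Hence there are $\epsilon_0,\Delta>0$ such that $\bar g\le-\epsilon_0$ on $I=[f_--2\Delta,f_++2\Delta]$. Assume $\zeta_k\le\Delta$, put $f_k=a+K_k$, and define the martingale
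$$
M_j=\sum_{k<j}\zeta_k\big(\bar g(f_k)-\operatorname{clip}(\widehat g_k)\big).
$$
Fix $i$. By Hoeffding's lemma and the monotonicity of the step sizes,
$$
\exp\Big(-\frac{\epsilon_0}{\zeta_i}\Big[M_j-M_i+\frac{\epsilon_0}2\sum_{k=i}^{j-1}\zeta_k\Big]\Big),\qquad j\ge i,
$$
is a supermartingale. Apply the maximal inequality and a union bound over $i<T$. With probability at least $1-\sum_{i<T}e^{-\epsilon_0\Delta/\zeta_i}$, the bracket is at least $-\Delta$ for all $i\le j\le T$. On this event,
$$
f_i,\dots,f_{j-1}\in I\quad\Longrightarrow\quad f_j\ge f_i-\Delta+\frac{\epsilon_0}2\sum_{k=i}^{j-1}\zeta_k. \tag{7}
$$

If $f_0\in I$, then (7) keeps the initial visit to $I$ at or above $f_--\Delta$. That visit must end above $I$ once the step sizes sum to more than $2|I|/\epsilon_0$. Every visit that begins from above $I$ starts at a point greater than $f_++\Delta$. By (7), it stays above $f_+$. Choosing $\nu$ small enough proves the lemma. $\square$

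**(iii) Proof of Theorem 3.** Changing the sign of one coordinate in both $x_0$ and the noise leaves $G_{11}$ unchanged. We may therefore take $x_0=(1,\dots,1)$. Write
$$
G_{11}=\sum_{j=1}^4\sigma^{j-2}U_j(z),
$$
where $U_j$ is homogeneous of degree $j$ and does not depend on $\sigma$.

For $\alpha=1$, the noise in each state and input coordinate is $\sigma$ times a Gaussian of variance $O(1)$. Summing the terms of (2) with Hölder's inequality gives $\|U_j\|_2\lesssim nH^3$. For general $\alpha\ge0$, the variance is $O(H)$ and the bound becomes $nH^{\alpha+7/2}$.

At zero noise, $x_{t,1}C_t=nf^tV_t$. Hence $U_1=n\sqrt Z\langle\ell,z\rangle$, where $\ell$ is the unit vector supported on the first input coordinate with entries
$$
\ell_t=(t+1)^\alpha f^tV_t/\sqrt Z.
$$
The derivative of $x_{t,1}C_t$ with respect to the perturbation $\sigma_sz_{s,1}$, at zero noise, is
$$
m_{ts}=\begin{cases}(n+2)f^{t-s-1}V_t,&s<t,\\ f^{t-s}e_s,&s\ge t.\end{cases}
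$$
Thus $U_2$ equals $\sum_{t,s}(\sigma_s/\sigma_t)m_{ts}z_{t,1}z_{s,1}$, plus terms $z_{t,1}z_{s,i}$ with $i\ne1$. It follows that
$$
\operatorname{tr}U_2=\Gamma,\qquad
U_2(\ell)=\sum_t\omega_t\sum_sm_{ts}\frac{f^sV_s}{f^tV_t}=(n+2)\Lambda_1+\Lambda_2.
$$

For a batch, let $\xi$ be the component of the noise along the unit vector $N^{-1/2}(\ell,\dots,\ell)$. Then
$$
\widehat g_{11}=\lambda(\xi+\Psi(\xi)),\qquad \lambda=\frac n\sigma\sqrt{Z/N},
$$
where the coefficients of $\Psi$ depend only on the orthogonal components. When $\xi$ is set to zero, the quadratic part of $\widehat g_{11}$ has mean $\operatorname{tr}U_2-U_2(\ell)/N=D_{n,N}$.

Since $Z\ge q^2$, for $\alpha=1$ we have $1/\lambda\lesssim\sigma\sqrt N/n$ and $\|\Psi\|_2\lesssim\sigma\sqrt NH^3$. The cubic and quartic parts contribute $O(\sigma^2\sqrt NH^3)$ to $\mathbb E\Psi(0)$. Now (6) gives (4). The same argument covers general $\alpha$. $\square$

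**(iv) Proof of Corollary 4.** Fix $f<1$, and put $y=f^2$ and $E_K=rK+fP_K$. As $H\to\infty$, we have $V_t\to P_Ky^t$ and $e_t\to2E_Ky^t$. Dominated convergence gives
$$
\Gamma\to\frac{2E_K}{1-y},\qquad
\Lambda_1\to\frac{P_K(1-m)}{f(1-y)},\qquad
\Lambda_2\to\frac{2E_Km}{1-y^2},
$$
where
$$
m=\frac{\sum_{t=0}^\infty(t+1)^{2\alpha}y^{4t}}{\sum_{t=0}^\infty(t+1)^{2\alpha}y^{3t}}.
$$
As $f\uparrow1$, we have $E_K/P_K\to1$, and comparison with gamma integrals gives $m\to m_*:=(3/4)^{2\alpha+1}$. Therefore $\Lambda_1/\Gamma\to(1-m_*)/2$ and $\Lambda_2/\Gamma\to m_*/2$, which proves the formula. The limit of $\Gamma$ is positive near $f=1$, so Theorem 3 gives the sign of $\bar g$. $\square$

**(v) Proof of Lemma 5.** For $f\in[1/4,1]$ and $H\ge2$, we have $\tau\ge2$ and
$$
f^t\gtrsim1\quad(t\le\tau),\qquad f^{2t}\le e^{1-t/\tau}\quad(t<H). \tag{8}
$$
Hence $V_t\lesssim\tau f^{2t}$ for all $t$, and $V_t\gtrsim\tau$ for $t\le\tau/2$. Summing these bounds gives
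$$
Z\asymp\tau^5,\qquad \Lambda_1\asymp\tau^2,\qquad |\Gamma|+|\Lambda_2|\le2\sum_t|e_t|\lesssim\tau^2. \tag{9}
$$
Interchanging the sums in $\Lambda_2$ also gives, for every $f\in(0,1]$,
$$
D_{1,N}=\sum_s\vartheta_se_s-\frac{3\Lambda_1}N,\qquad
\vartheta_s=1-\frac1N\sum_{t\le s}\omega_t\frac{V_s}{V_t}\in[0,1]. \tag{10}
$$

*Reduction.* Write $fe_s=2(V_{s+1}-\gamma v_s)$, where $\gamma=-rKf/w$. Treating $\gamma$ as a free parameter, we prove $D_{1,1}\le-c\tau^2$ under the condition
$$
\gamma\ge0,\qquad\text{and}\qquad \gamma\ge1/12\ \text{ if }f^2<1/3. \tag{11}
$$
For the integrator, $\gamma\ge f(1-f)/2$, so (11) holds on $[1/4,1]$. For a general plant with large $\tau$, we have $f^2\ge1/3$. By (10), replacing $\gamma$ by zero changes $D_{1,1}$ by only $O(\tau)$. Thus the claim under (11) proves both parts of the lemma.

Define
$$
S_t^-=\sum_{s<t}(V_s+2v_s),\qquad S_t^+=\sum_{s\ge t}fe_s\Big(1-\frac{V_s}{V_t}\Big).
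$$
Since $3V_s-fe_s\ge V_s+2v_s$, the definition of $D_{1,1}$ gives
$$
-fwZD_{1,1}\ge\sum_t(t+1)^2v_tV_t^2(S_t^--S_t^+). \tag{12}
$$
Note that $S_0^-=S_{H-1}^+=0$. The ratios $\eta_t=V_{t+1}/V_t$ are nonincreasing, because $1-\eta_t=(\sum_{i<H-t}f^{2i})^{-1}$. For a fixed $t\le H-2$, abbreviate
$$
p=t+1,\qquad \eta=\eta_t,\qquad h=1-\eta=v_t/V_t.
$$

*Upper bound on the terms $S^+$.* For $s\ge t$, we have $fe_s\le2v_s(\eta/h-\gamma)_+$. Moreover,
$$
2\sum_{s\ge t}v_s(V_t-V_s)=V_t^2-\sum_{s\ge t}v_s^2\le V_t^2(1-h^2).
$$
Therefore
$$
p^2v_tV_t^2S_t^+\le p^2V_t^4\,\eta(1+h)(\eta-\gamma h)_+. \tag{13}
$$

*Lower bound on the terms $S^-$.* Monotonicity of $\eta_i$ gives
$$
\sum_{i>t}v_iV_i^2=\sum_{i>t}\frac{V_i^3-V_{i+1}^3}{1+\eta_i+\eta_i^2}\ge\frac{\eta^3V_t^3}{1+\eta+\eta^2}.
$$
Since $f\le1$, we have $V_s\ge V_t+(t-s)v_t$ and $v_s\ge v_t$ for $s\le t$. Hence $S_{t+1}^-\ge pV_t(1+h(p+3)/2)$, and
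$$
\begin{aligned}
(p+1)^2S_{t+1}^--p^2S_t^-
&=(2p+1)S_{t+1}^-+p^2V_t(1+2h)\\
&\ge p^2V_t\Big[3+\frac1p+h\Big(p+\frac{11}2+\frac3{2p}\Big)\Big]\\
&\ge p^2V_t\Big[L(\eta)+\frac{hp}5\Big],
\end{aligned}
$$
where $L(\eta)=3+\frac{33}4(1-\eta)$. The last step uses $h\le1$ and $4p/5+5/(2p)\ge2\sqrt2>11/4$. Summation by parts now yields
$$
\sum_t(t+1)^2v_tV_t^2S_t^-\ge\sum_{t\le H-2}\frac{p^2V_t^4\eta^3}{1+\eta+\eta^2}\Big[L(\eta)+\frac{hp}5\Big]. \tag{14}
$$

*Comparison.* Put $\Pi(\eta)=(2-\eta)(1+\eta+\eta^2)$. We claim that
$$
(\eta-\gamma h)_+\Pi(\eta)\le\eta^2L(\eta). \tag{15}
$$
For $\eta\ge1/4$, this follows from the factorization
$$
\eta L(\eta)-\Pi(\eta)=(1-\eta)(\eta-\tfrac14)(8-\eta).
$$
For $\eta<1/4$, the bound $\eta\ge f^2/(1+f^2)$ forces $f^2<1/3$. Then (11) gives $\gamma h\ge1/16$, so $(\eta-\gamma h)_+\le4\eta^2$. Since $\Pi$ increases and $L$ decreases on $[0,1]$,
$$
4\Pi(\eta)\le4\Pi(1/4)=L(1/4)\le L(\eta).
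$$
This proves (15).

By (15), the part of (14) containing $L(\eta)$ dominates (13) term by term. Hence (12) gives
$$
-fwZD_{1,1}\ge\frac1{15}\sum_{t\le H-2}(t+1)^3v_tV_{t+1}^3\gtrsim\tau^7,
$$
where the last step keeps only the terms with $t+1\le\tau/2$. Since $Z\asymp\tau^5$, the lemma follows. $\square$

**(vi) An expansion uniform in the horizon.** Let $n=N=1$, $H\ge2$ and $f\in[1/4,1]$, with $\sigma$ and $\mathcal D$ arbitrary. To remove the dependence on $H$ in (4), we expand around the amplitude that the state acquires during its first $\tau$ steps. Put
$$
\delta=\sigma\tau^{-1/2},\qquad \xi=\langle\ell,z\rangle,\qquad
d_t=\frac{f^{-t-1}}{t+1}\mathbf 1_{\{t<\tau\}},\qquad d_\perp=d-\langle d,\ell\rangle\ell.
$$
By (8) and (9), $\|d\|\asymp1$ and $\langle d,\ell\rangle\lesssim\tau^{-1/2}$. Thus $\|d_\perp\|\lesssim1$ always, and $\|d_\perp\|\asymp1$ for large $\tau$.

Write $d_\perp=\|d_\perp\|\hat d$, where $\hat d$ is a unit vector orthogonal to $\ell$, and define
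$$
W=\langle\hat d,z\rangle,\qquad X=x_0+\sigma\|d_\perp\|W.
$$
Then $\xi$ is independent of $(x_0,W)$, and $x_t=f^tX+\sigma y_t$, where
$$
y_t=f^t\Big[\sum_{i<t}\frac{f^{-i-1}z_i}{i+1}-\sum_{i<\tau}\frac{f^{-i-1}z_i}{i+1}+\langle d,\ell\rangle\xi\Big].
$$
Substitution in (2) gives
$$
G=\sum_{j=0}^3\sigma^{j-1}X^{3-j}G_j(z),\qquad G_j=\sum_tz_tF_{t,j},\qquad G_0=\sqrt Z\,\xi. \tag{16}
$$
Here $F_{t,j}/(t+1)$ is a sum over $i\ge t$ of boundedly many triple products with bounded coefficients. One factor is $f^t$ or $y_t$. The other two belong to $\{f^i,y_i,z_i/(i+1)\}$. Exactly $j$ of the three factors are random.

*Moment bounds.* We show that
$$
\|G_j\|_2\lesssim\tau^{(5-j)/2},\qquad j=1,2,3. \tag{17}
$$
Let $\kappa_t=\min\{\sqrt{\tau/(t+1)},\ \tau/(t+1)\}$. Then
$$
f^t\lesssim\kappa_t,\qquad \|y_t\|_2+\frac1{t+1}\lesssim\tau^{-1/2}\kappa_t.
$$
For $t\le\tau$, the bound on $y_t$ follows from $\sum_{i\ge t}(i+1)^{-2}\lesssim(t+1)^{-1}$. For $t>\tau$, use (8) and $(t+1)/(i+1)\le1+(t-i)/\tau$ to obtain
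$$
\sum_{\tau\le i<t}\frac{f^{2(t-i-1)}}{(i+1)^2}\lesssim\frac{\tau}{(t+1)^2}.
$$
Direct summation also gives
$$
\sum_{i\ge t}\kappa_i^2\lesssim\tau\kappa_t,\qquad
\sum_{i\ge t}f^{i-t}\kappa_i\lesssim\tau\min\{1,\kappa_t\},\qquad
\sum_t\kappa_t\min\{1,\kappa_t\}\lesssim\tau.
$$
By Hölder's inequality for the Gaussian factors,
$$
\|F_{t,j}\|_2\lesssim\tau^{1-j/2}(t+1)\kappa_t^2=\tau^{2-j/2}\min\{1,\tau/(t+1)\}.
$$
Hence $\sum_t\|F_{t,j}\|_2^2\lesssim\tau^{5-j}$.

Let $\partial_t=\partial/\partial z_t$. Since $(t+1)\ell_t\lesssim\tau^{1/2}$, we have $(t+1)|\partial_ty_t|\lesssim f^t$ and $(t+1)|\partial_ty_i|\lesssim f^{i-t}$ for $i\ge t$. Therefore
$$
\sum_t\|\partial_tF_{t,j}\|_2
\lesssim\tau^{-(j-1)/2}\sum_t\Big[f^t\sum_{i\ge t}\kappa_i^2+\kappa_t\sum_{i\ge t}f^{i-t}\kappa_i\Big]
\lesssim\tau^{(5-j)/2}.
$$
Gaussian integration by parts gives the standard identity
$$
\mathbb E\Big[\sum_t(z_tF_{t,j}-\partial_tF_{t,j})\Big]^2
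=\sum_t\mathbb EF_{t,j}^2+\sum_{s,t}\mathbb E[\partial_sF_{t,j}\,\partial_tF_{s,j}].
$$
A polynomial $F$ of degree at most three satisfies $\mathbb E\|\nabla F\|^2\le3\mathbb EF^2$, by its Hermite expansion. The right side is therefore at most $4\sum_t\mathbb EF_{t,j}^2$. This proves (17).

*The quadratic term.* At $x_0=1$, the quadratic part of $G$ is $G_1+3\sqrt Z\langle d_\perp,z\rangle\xi$. It agrees with $G_1$ when $\xi=0$. By (iii),
$$
\mathbb E[G_1(z-\xi\ell)\mid W]=D_{1,1}+\mu(W^2-1),\qquad \mu:=G_1(\hat d).
$$
We claim that $|\mu|\lesssim\tau^{3/2}$. By (17), the quadratic form $G_1$ has operator norm $O(\tau^2)$, which settles the claim for bounded $\tau$. It also gives $G_1(d_\perp)=G_1(d)+O(\tau^{3/2})$. At $z=d$,
$$
(t+1)|z_t|\lesssim\mathbf 1_{\{t<\tau\}},\qquad
|y_t|\lesssim\frac{\mathbf 1_{\{t<\tau\}}}{t+1}+\frac{f^t}\tau.
$$
Thus $\sum_t(|y_t|+|z_t|/(t+1))\lesssim\log\tau$, and the description of $F_{t,1}$ gives $|G_1(d)|\lesssim\tau\log\tau$. Since $\|d_\perp\|\asymp1$ for large $\tau$, the claim follows.

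*Conditional expansion.* Expanding in Hermite polynomials of $W$ and using (17), we obtain
$$
\mathbb E[G_j^2\mid W]\lesssim\tau^{5-j}(1+W^2)^4.
$$
Condition on $(x_0,W)$, and suppose $|X|\ge\max\{\delta,1/\tau\}$. By (16), $G=\operatorname{sign}(X)\lambda(\xi+\Psi)$, where
$$
\lambda=\frac{\sqrt Z|X|^3}\sigma,\qquad \Psi=\sum_{j=1}^3\Big(\frac\sigma X\Big)^j\frac{G_j}{\sqrt Z}.
$$
The $j$th term of $\Psi$ has conditional norm $O((\delta/|X|)^j(1+W^2)^2)$. Also, $1/\lambda\asymp\delta\tau^{-2}|X|^{-3}\le\delta/|X|$. Hence (6) gives
$$
\mathbb E[\operatorname{clip}(G)\mid x_0,W]
=\sigma\sqrt{\frac2{\pi Z}}\,\frac{D_{1,1}+\mu(W^2-1)}{|X|}
+O\Big((1+W^2)^4\frac{\delta^2}{X^2}\Big). \tag{18}
$$

*Integration.* Suppose $D_{1,1}\le-c\tau^2$ and $1/\tau\le\delta\le1/2$. Let $\mathcal E$ be an event determined by $(x_0,W)$. Suppose the measure $\mathbb E[(1+W^2)^4;\mathcal E,\ X\in\cdot\,]$ has total mass and Lebesgue density at most $B$. Then
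$$
\delta^{-1}\mathbb E[\operatorname{clip}(G);\mathcal E]
\le-c\,\mathbb E\big[|X|^{-1};\mathcal E,\ |X|\ge\delta\big]+CB. \tag{19}
$$
To see this, divide (18) by $\delta$ and use $\sigma/\sqrt Z\asymp\delta\tau^{-2}$. The term containing $\mu$ contributes $O(B\tau^{-1/2}\log\tau)$. The remainder contributes $O(B\delta\int_\delta^\infty x^{-2}dx)=O(B)$. The event $|X|<\delta$ contributes at most $2B$. $\square$

**(vii) Proof of Theorem 6.** By symmetry, take $x_0=1$. Let $\sigma\le1/2$ and $\mathcal E=\{|X-1|>1/2\}$. Then $\mathcal E\subseteq\{|W|\ge c/\sigma\}$.

On $\mathcal E^c$, formula (18) applies and $1/|X|=1+O(\sigma|W|)$. Since $\mathbb E(W^2-1)=0$, we have $\mathbb E[(W^2-1)/|X|;\mathcal E^c]=O(\sigma)$. Lemma 5 therefore gives
$$
\delta^{-1}\mathbb E[\operatorname{clip}(G);\mathcal E^c]\le-c+O(\sigma).
$$

It remains to bound the contribution of $\mathcal E$ to $\bar g(f)/\delta$. If $\tau\le\sigma^{-2}$, it is at most
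$$
\mathbb P(\mathcal E)/\delta\le2\sigma^{-2}e^{-c/\sigma^2}.
$$
If $\tau>\sigma^{-2}$ and $\sigma$ is small, then $\delta\ge1/\tau$ and $\|d_\perp\|\asymp1$. In this case, (19) applies with $B\lesssim\sigma^{-1}e^{-c/\sigma^2}$.

Both upper bounds tend to zero with $\sigma$, uniformly in $f$ and $H$. Hence $\bar g(f)\le-c\delta$ on $[1/4,1]$ for all $\sigma$ below an absolute constant. Lemma 2 completes the proof. $\square$

**(viii) Proof of Theorem 7.** For large $\tau$, Lemma 5 applies, $\|d_\perp\|\asymp1$, and $1/\tau\le\delta\le1/2$. Apply (19) to the whole probability space, with $B\lesssim1+1/\sigma$.

Choose a bounded interval that contains $x_0$ with probability at least $1/2$. Since $X-x_0$ is an independent Gaussian with variance $\asymp\sigma^2$, the density of $X$ on $[-1,1]$ is bounded below independently of $f$ and $H$. Therefore
$$
\bar g(f)/\delta\le-c'\log(1/\delta)+C',
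$$
where $c',C'>0$ depend only on the plant, $\sigma$ and $\mathcal D$. The right side is negative once $\tau\ge\tau_0$, for some $\tau_0$. This holds whenever $H\ge\tau_0$ and $\sqrt{1-1/\tau_0}\le f\le1$. Lemma 2 completes the proof. $\square$

**(ix) Proof of Theorem 8.** For (a), condition on the initial states in the batch, and let $j$ of them be nonzero. A scalar rollout satisfies $G=\sum_{i=1}^4\sigma^{i-2}x_0^{4-i}U_i(z)$. If $j=0$, the conditional mean of $|\operatorname{clip}(\widehat g)|$ is therefore $O(\sigma^2H^3)$.

If $j\ge1$, repeat (iii) with
$$
\lambda=\frac{\rho^{-3/2}\sqrt{jZ}}{\sigma N}.
$$
The quadratic part has mean $jD_{1,j}/(\rho N)$ at $\xi=0$. Since $N\rho\le1$, we have $\|\Psi\|_2\lesssim\sigma N\sqrt\rho\,H^3\le\sigma\sqrt NH^3$ and $1/\lambda\lesssim\sigma$. The cubic and quartic parts contribute $O(\sigma^2H^3)$. Averaging over $j\sim\operatorname{Binomial}(N,\rho)$ gives
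$$
\bar g(f)=\sigma\sqrt{\frac{2\rho}{\pi Z}}\;\mathbb E\big[\sqrt j\,D_{1,j};\ j\ge1\big]+O(\sigma^2NH^6).
$$
We have $\mathbb P(j=1)\ge c_0(1-c_0)$ and $\mathbb E[\sqrt j;\ j\ge2]\le\mathbb E[j(j-1)]\le c_0^2$. By Lemma 5 and (9), the expectation in the display is at most $-c\tau^2$ for a small enough absolute constant $c_0$. Thus, on $[1/4,1]$,
$$
\bar g(f)\le-c\sigma(NH)^{-1/2}+C\sigma^2NH^6<0 \tag{20}
$$
under (5). Lemma 2 proves (a).

For (b), the bounds (9) give $D_{n,N}\le-cn\tau^2/N$ when $n\ge CN$. Theorem 3 then gives (20) again.

Let $\mathcal M(K)=\mathbb E\operatorname{clip}(\widehat g)$ for a general matrix gain. This map is bounded. It is locally Lipschitz because $\widehat g$ is polynomial in the gain and the Gaussian noise. For every signed permutation matrix $S$, symmetry gives $\mathcal M(SKS^\top)=S\mathcal M(K)S^\top$. Hence $\mathcal M((f-1)I)=\bar g(f)I$.

The solution of $\dot K=-\mathcal M(K)$ from the optimal gain therefore remains a multiple of $I$. By (20) and continuity, its pole exceeds one at every sufficiently large time $\theta$.

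Up to iteration $\theta/\zeta$, the stochastic iterates stay within Frobenius distance $n\theta$ of $K_0$. Their accumulated martingale error has second moment at most $n^2\theta\zeta$. Doob's and Grönwall's inequalities show that $K_{\lfloor\theta/\zeta\rfloor}\to K(\theta)$ in probability as $\zeta\to0$. Continuity of the spectral radius proves (b). $\square$

**(x) Proof of Theorem 9.** Write $P_*=P_{K^*}$. The scalar Riccati equation gives $f^*=ar/(r+P_*)\in(0,1)$ and $E_{K^*}=0$, where $E_K=rK+fP_K$. For stabilizing $K$, it also gives
$$
J(K)-J^*=\frac{(r+P_*)(f-f^*)^2}{1-f^2}. \tag{21}
$$
On $[f^*,(1+f^*)/2]$, uniformly in $H\ge2$, we have $Z\asymp1$, $\Lambda_1\asymp1$ and $|\Lambda_2|\lesssim1$. The lower bound on $\Lambda_1$ comes from its term $t=1$.

Since $V_{s+1}\le P_Kf^{2s+2}$, we have $e_s\le2f^{2s}E_K$. Also, $|E_K|\lesssim f-f^*$. Thus (10) gives
$$
D_{1,N}\le C(f-f^*)-c/N.
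$$
For a small constant $c_1$, it follows that $D_{1,N}\le-c/N$ on $[f^*,f^*+c_1/N]$. By (4) and (5), $\bar g<0$ there. Lemma 2 shows that the iterates settle in $\{f>f^*+c_1/N\}$. The lower bound follows from (21), since $J=\infty$ for $f\ge1$.

For the upper bound, $V_0=P_K(1-f^{2H})$ gives $\Gamma=J'(K)+O(Hf^{2H-1})$. By (21), $J'(K)\gtrsim f-f^*$ for $f^*\le f<1$. Choose a large constant $C_1$, and then take $N\ge C$ and $H\ge C\log N$. At $f=f^*+C_1/N$, we obtain $D_{1,N}\ge1/N$, and hence $\bar g(f)>0$ under (5).

Lemma 2, applied to this single point, shows that the iterates settle in $\{f<f^*+C_1/N\}$. After a union bound and a decrease of $\nu$, they settle in the intersection of the two sets. Equation (21) gives the two-sided bound. $\square$

## References

X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. *NeurIPS*, 2020.

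D. A. Dickey and W. A. Fuller. Distribution of the estimators for autoregressive time series with a unit root. *Journal of the American Statistical Association*, 74:427–431, 1979.

M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

H. Han and H. Yang. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460, 2026.

S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

Y. Li and C. Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.

J. Mei, B. Dai, C. Xiao, C. Szepesvári, and D. Schuurmans. Understanding the effect of stochasticity in policy optimization. *NeurIPS*, 2021.

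A. N. Moghaddam, A. Olshevsky, and B. Gharesifard. Sample complexity of the linear quadratic regulator: A reinforcement learning lens. arXiv:2404.10851, 2024.

J. A. Preiss, S. M. R. Arnold, C.-Y. Wei, and M. Kloft. Analyzing the variance of policy gradient estimators for the linear-quadratic regulator. arXiv:1910.01249, 2019.

V. K. Sharma and S. Sivaranjani. First-order model-free policy gradient for undiscounted LQR with global optimality and convergence guarantees. arXiv preprint, November 2026.

S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. *COLT*, 2019.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.
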